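# Inference and Expressive Power for Range-Restricted Probabilistic Logic Programs with Small Well-Founded Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic logic program with function symbols can have an infinite grounding although each of its worlds has a small model. We determine the cost of inference in terms of these models, for a fixed range-restricted Logic Program with Annotated Disjunctions (LPAD) with rational annotations and an input of length $n$. The *size* of a world counts the non-false atoms of its well-founded model and the ground disjunctive clauses whose body is not false.

Given a bound $s$ on the size of all worlds, exact inference takes time $2^{O(s)}n^{O(1)}$ and, for $s$ in unary, is in PP. The models may be three-valued. By contrast, the Binary Decision Diagram of a query can be doubly exponential in $s$ under every variable order. Under the randomized Exponential Time Hypothesis, the exponent is optimal up to a constant factor even for two-valued programs without probabilities.

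We then show that sound (two-valued) LPADs of polynomial size define exactly the distributions that can be sampled in polynomial time with an oracle in UP ∩ coUP. Acyclic LPADs of polynomial size define the same distributions, while stratified ones define exactly those that need no oracle.

Finally, no procedure that is correct on all programs with finite well-founded models terminates on all locally stratified programs with a single true atom. This refutes a published termination theorem for tabling.

## 1 Introduction

The distribution semantics (Sato 1995) underlies many languages for uncertain relational knowledge, among them the Independent Choice Logic (Poole 1997), LPADs (Vennekens et al. 2004) and ProbLog (De Raedt et al. 2007). A program describes a random normal program, called a world, and a query is evaluated in the well-founded model of that world.

With function symbols there can be infinitely many random choices, and some restriction is needed before probabilities can be computed. Poole required acyclicity. Riguzzi and Swift (2013) proposed a semantic condition instead: the program should be *sound*, so that all models are two-valued, and *bounded term-size*, so that each model has finitely many true atoms. They also gave the algorithm PITA, which builds Binary Decision Diagrams (BDDs) by tabling.

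Their proposal suggests that the cost of inference should be governed by the models of the individual worlds, whatever the grounding looks like. In this paper we determine how far this is true for range-restricted programs with rational annotations. In complexity bounds the program is fixed and the input is a set of facts.

Our first result is that, given a bound $s$ on the size of all worlds, exact inference is singly exponential in $s$, and is in PP when $s$ is given in unary (Theorem 1). Soundness is not needed. The algorithm never computes the well-founded model of a world. It takes a signed sum over chains of partial stable models, in which everything except the well-founded models cancels. No method that builds the BDD of the query can match its running time (Proposition 1).

Our second result concerns expressive power. For function-free programs, the well-founded semantics has polynomial data complexity. One might expect the same whenever the model has polynomial size. We show that sound LPADs of polynomial size instead capture polynomial-time sampling with an oracle in UP ∩ coUP, so that they can, for instance, factor integers (Theorem 3). Each of them defines the same output distribution as an acyclic LPAD of polynomial size. In this sense all stratification classes between acyclicity and soundness coincide.

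Our third result is that finiteness of the model does not suffice for the termination of any correct evaluation procedure (Theorem 4). In particular, Theorem 3 of Riguzzi and Swift (2013) does not hold.

Section 2 recalls the semantics and defines size. Section 3 introduces traces, which take the place of explanations. Section 4 presents the algorithm and the lower bounds. Section 5 treats expressive power and Section 6 tabling. Section 7 reviews earlier work and Section 8 concludes. All proofs are in the appendices.

## 2 The Distribution Semantics and the Size of a Program

An LPAD $T$ is a finite set of clauses
$$H_1:\alpha_1\vee\dots\vee H_h:\alpha_h\leftarrow B_1,\dots,B_k,\neg N_1,\dots,\neg N_g,$$
where the $\alpha_i$ are positive rationals with sum 1. A head may be the dummy $null$, whose selection deletes the clause; we omit it when writing programs. A clause is *disjunctive* if $h\ge2$.

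**All programs in this paper are range-restricted**: every variable of a clause occurs in one of its positive body atoms $B_i$. For a finite set $D$ of ground facts we write $T_D=T\cup D$.

A *ground clause* is a clause together with a grounding substitution. A *world* $w$ selects a head for each disjunctive ground clause, and is identified with the resulting normal program. A *composite choice* $\kappa$ selects heads for finitely many of them. We write $\omega_\kappa$ for the set of worlds that extend $\kappa$, and $P(\kappa)$ for the product of the selected annotations. Selections are independent, so $\omega_\kappa$ has probability $P(\kappa)$.

For a set $X$ of atoms, the *reduct* of $w$ by $X$ is obtained by deleting the clauses that have a negated atom in $X$ and erasing the remaining negative literals. Let $\Gamma_w(X)$ be its least model. The operator $\Gamma_w$ is antimonotone.

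A *partial stable model* of $w$ is a pair $(L,U)$ with
$$L\subseteq U,\qquad \Gamma_w(U)=L,\qquad \Gamma_w(L)=U.$$
Atoms in $L$ are true, atoms outside $U$ are false, and the others are undefined. The *well-founded model* $(L_w,U_w)$ is the partial stable model in which $L_w$ is the least fixed point of $\Gamma_w^2$ (Przymusinski 1990; Van Gelder 1993). Hence every partial stable model of $w$ satisfies
$$L_w\subseteq L\subseteq U\subseteq U_w. \tag{1}$$

An LPAD is *sound* if $L_w=U_w$ in every world. It is *bounded term-size* if every $L_w$ is finite; this is the characterization in Theorem 1 of Riguzzi and Swift (2013).

**Definition 1 (Size).** A ground clause is *active* in $(L,U)$ if its positive body is contained in $U$ and none of its negated atoms is in $L$. The *size* of a world $w$ is $|U_w|$ plus the number of disjunctive ground clauses active in $(L_w,U_w)$. The size of an LPAD is the supremum of the sizes of its worlds.

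By range restriction, an instance of a clause is determined by its positive body. So, for fixed $T$, the size of a world is polynomially related to its number of non-false atoms. Size is measured in one world at a time, and the union of the models of all worlds can be exponentially larger.

## 3 Representing Worlds by Means of Traces

A finite partial stable model can be checked by looking at its active clauses alone. A trace records the information needed for this check.

**Definition 2 (Trace).** Let $L\subseteq U$ be finite sets of ground atoms. Let $\kappa$ be a composite choice defined exactly on the disjunctive ground clauses active in $(L,U)$, and put $\tau=(L,U,\kappa)$. Let $R_\tau$ be the finite normal program formed by all the active ground clauses, with heads selected by $\kappa$.

We call $\tau$ a *trace* if $(L,U)$ is a partial stable model of $R_\tau$. It is a *trace of $w$* if moreover $w\in\omega_\kappa$. Its size is $|U|+|\kappa|$.

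**Lemma 1.** Let $(L,U,\kappa)$ be as in the first paragraph of Definition 2, and let $w\in\omega_\kappa$. Then $(L,U,\kappa)$ is a trace iff $(L,U)$ is a partial stable model of $w$.

So a world $w$ of finite size has a trace $\tau_w$ that corresponds to its well-founded model. We order traces by
$$(L',U',\kappa')\prec(L,U,\kappa)\quad\text{iff}\quad U'\subsetneq U\text{ and }\kappa'\subseteq\kappa .$$

**Lemma 2.** If $w$ has finite size, the traces of $w$ are exactly the traces $\tau\preceq\tau_w$.

Traces can be listed without grounding the program.

**Lemma 3.** For every $T$ there are a constant $d$ and a nondeterministic procedure with the following properties. On input $D$ and $s$, it runs in time polynomial in $s$ and the length of $D$. It makes at most $2s$ choices, each among at most $d$ alternatives. It outputs every trace of $T_D$ of size at most $s$ on exactly one branch, and outputs nothing else.

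The sequence of choices on that branch is the *code* of the trace. In particular, there are $2^{O(s)}$ traces of size at most $s$.

## 4 Exact Inference

The same trace can be the well-founded model of some of its worlds and not of others. Adding up the probabilities of traces therefore gives a wrong answer in general. The next theorem corrects the sum.

**Theorem 1.** Fix an LPAD $T$, not necessarily sound, and a common denominator $m$ of its annotations. Suppose we are given $D$ and a ground atom $Q$, of total length $n$, and an integer $s$ such that $T_D$ has size at most $s$. Let $v$ be one of the three truth values. Let $\varphi(\tau)$ be 1 if $Q$ has value $v$ in $\tau$, and 0 otherwise.

1. The worlds in which $Q$ has value $v$ form a finite union of sets $\omega_\kappa$. Their probability is
$$P(Q=v)=\sum_{j\ge0}\ \sum_{\tau_0\prec\dots\prec\tau_j}(-1)^j\,\varphi(\tau_0)\,P(\kappa_j), \tag{2}$$
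where the $\tau_i=(L_i,U_i,\kappa_i)$ range over traces of size at most $s$.
2. This probability can be computed in time $2^{O(s)}n^{O(1)}$.
3. It equals $m^{-s}f(D,Q,1^s)$ for a GapP function $f$. Hence, under the promise on the size, comparing it with a rational threshold is in PP.

A GapP function is the difference between the numbers of accepting and rejecting branches of a nondeterministic polynomial-time machine. PP consists of the sets on which such a function is positive (Fenner et al. 1994).

The idea behind (2) is that the traces of a world have a greatest element. Adding or removing it pairs each chain with one of the opposite sign, except for the chain that consists of the greatest element alone.

**Example 1.** Consider
$$a\leftarrow\neg b.\qquad b:\tfrac12\leftarrow\neg a.$$
Let $\kappa$ select $b$. The traces are $\tau_1=(\{a\},\{a\},\emptyset)$, $\tau_2=(\{b\},\{b\},\kappa)$ and $\tau_3=(\emptyset,\{a,b\},\kappa)$, with $\tau_1\prec\tau_3$ and $\tau_2\prec\tau_3$. By (2), $a$ is true with probability $1-\frac12$, and $b$ with probability $\frac12-\frac12$.

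For sound programs no cancellation is needed, and the bound need not be supplied.

**Corollary 1.** If $T_D$ is sound and bounded term-size, then its size $s$ is finite and the sets $\omega_\kappa$ of its traces partition the worlds. Under this promise, for fixed $T$, $P(Q)$ can be computed in time $2^{O(s)}n^{O(1)}$ without knowing $s$.

The finiteness in this corollary is essentially Theorem 2 of Riguzzi and Swift (2013). It can fail without soundness.

**Example 2.** In
$$p(0)\leftarrow\neg q.\qquad h:\tfrac12\vee p(f(X)):\tfrac12\leftarrow p(X).\qquad q\leftarrow\neg h.$$
the world that never selects $h$ has $q$ as its only non-false atom. In every other world, $q$, $h$ and finitely many $p$ atoms are undefined. All worlds have finite size, but the sizes are unbounded, and the set of worlds in which $q$ is true contains no $\omega_\kappa$.

### 4.1 Comparison with Decision Diagrams

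PITA returns an ordered BDD for the function that says in which worlds the query is true. This object can be far larger than the running time of Corollary 1.

**Proposition 1.** There are a negation-free LPAD $T$, an atom $q$ and, for each $\ell\ge1$, a set $D$ of $O(\ell)$ facts such that $T_D$ has size $O(\ell)$, while the BDD of $q$ has at least $2^{(2^\ell-1)/\ell}$ nodes under every variable order.

### 4.2 Optimality

It is to be expected that summing over worlds takes exponential time. However, the exponential is needed even when there is only one world. The randomized Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, no bounded-error algorithm solves 3-SAT on $\ell$ variables in time $O(2^{\delta\ell})$.

**Theorem 2.** There is a program $T$ without disjunctive clauses for which the following holds. Consider a bounded-error algorithm that, given $D$, $Q$ and $s$, decides $Q$ whenever $T_D$ is sound and has size at most $s$.

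1. If it runs in time $(s+n)^{O(1)}$, then NP = RP.
2. If it runs in time $2^{o(s)}n^{O(1)}$, then the randomized ETH fails.

The proof uses a device that is also central to the next section. We represent words by unary function symbols over a constant $\varepsilon$, and write $bW$ for $b(W)$. A clause that mentions $b$ stands for two clauses, with $b\in\{0,1\}$ and $\bar b=1-b$. The device is a binary search tree of the form
$$node(bW)\leftarrow node(W),\neg ok(\bar bW).\qquad ok(W)\leftarrow ok(bW).$$
together with a depth bound and clauses that derive $ok$ at a leaf that solves some problem.

A node is present unless there is a solution below its sibling. If the solution is unique, the model contains only the path that leads to it. The exhaustive search takes place entirely among atoms that end up false.

## 5 Expressive Power of Sound LPADs

For a binary word $x$, let $T_x=T\cup\{in(x)\}$. In this section $T$ is called sound if every $T_x$ is. It has *polynomial size* if the size of $T_x$ is bounded by a polynomial in $|x|$.

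An LPAD is *acyclic* if its ground atoms can be assigned natural numbers so that, in each ground clause, every head has a larger number than every body atom. Acyclic programs are sound (Apt and Bezem 1991). An LPAD is *stratified* if its predicates can be numbered so that each head is at least as high as the positive body atoms and strictly higher than the negated ones.

**Definition 3.** An LPAD $T$ of polynomial size *defines* a family $(\mu_x)$ of distributions on binary words if, in each world of $T_x$, exactly one atom $out(y,t)$ is true, and $y$ has distribution $\mu_x$.

The second argument of $out$ is a time stamp. It lets the number assigned to the output atom of an acyclic program grow with the input.

**Definition 4.** A *sampler* for $(\mu_x)$ consists of an integer $m\geq 2$, a polynomial $\rho$ and a function $F$ such that $F(x,r)$ has distribution exactly $\mu_x$ when $r$ is uniform in $\{1,\dots,m\}^{\rho(|x|)}$.

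Recall that UP is the class of NP languages that have a verifier accepting at most one witness for each input. FP is the class of polynomial-time functions.

**Theorem 3.** For a family $(\mu_x)$ the following are equivalent:

* (a) it is defined by a sound LPAD of polynomial size;
* (b) it is defined by an acyclic LPAD of polynomial size;
* (c) it has a sampler with $F\in\mathrm{FP}^{\mathrm{UP}\cap\mathrm{coUP}}$.

Moreover, it is defined by a stratified LPAD of polynomial size iff it has a sampler with $F\in\mathrm{FP}$. Both statements also hold for programs without disjunctive clauses and samplers with $\rho=0$.

There are two obstacles on the way from (a) to (b). A sound LPAD may depend on exponentially many random choices, and the order in which its atoms are determined may differ from world to world.

The first is removed by observing that a trace mentions at most $s$ choices, so $s$-wise independent choices give exactly the same distribution. A short seed then describes a world, and the trace of that world is a unique witness. The second is removed by finding this witness with the tree of Section 4.2. When the leaves are checked by clauses with one body atom, uniqueness of the witness makes the whole ground program acyclic.

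**Corollary 2.**

1. Ground queries to $T_x$ can be answered in polynomial time, for every sound $T$ of polynomial size without disjunctive clauses, iff P = UP ∩ coUP.
2. Probabilities of ground queries $Q$ to $T_x$ can be estimated within additive error $\delta$, with bounded error probability and in time polynomial in $|x|$, $|Q|$ and $1/\delta$, for every sound $T$ of polynomial size, iff UP ∩ coUP ⊆ BPP.

Both statements remain true with "acyclic" in place of "sound".

The condition in the first item is equivalent to the non-existence of worst-case one-way permutations (Homan and Thakur 2003). As a concrete case, the sorted prime factorization of an integer is a unique witness. So some acyclic program has, on each input $x$, a model of polynomial size that contains the factorization of $x$.

## 6 Tabling and Termination

Theorem 1 relies on a given bound, and Corollary 1 on a promise of soundness. SLG resolution (Chen and Warren 1996) relies on neither: when it terminates without floundering, its answer is correct for the well-founded semantics. No procedure with this guarantee can terminate on all sound bounded term-size programs.

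**Theorem 4.** No algorithm that takes a normal program and a ground atom has both of the following properties.

1. On programs whose well-founded model has finitely many non-false atoms, it never returns a wrong truth value.
2. It terminates on every locally stratified program that has one literal in each body and exactly one true atom.

The proof uses a program that runs a machine under the assumption $\neg goal$, and derives $goal$ if the machine does not halt.

Theorem 3 of Riguzzi and Swift (2013) asserts that every bounded term-size query to a fixed-order dynamically stratified program has a finite SLG evaluation with term-depth abstraction. The programs in item 2 meet these hypotheses, because the order of literals is irrelevant when each body has only one. Their negative literals are ground, so they cannot flounder.

Finite SLG evaluations, for all depth bounds, can be enumerated effectively. Searching for a terminated one would give an algorithm with both properties of Theorem 4. The assertion is therefore false. The termination argument given there for PITA depends on it.

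The abstract of Riguzzi and Swift (2014) announces termination of tabling with subgoal abstraction for the programs with finite well-founded models. If "finite" means finitely many true and undefined atoms, Theorem 4 applies to that claim as well.

## 7 Related Work

Riguzzi (2016) extends the distribution semantics to queries with infinitely many explanations. Cozman and Mauá (2017) classify the complexity of inference for function-free programs, also under the well-founded semantics, in terms of the length of the input. The usual exact methods build a representation of the query over all worlds at once, by tabling (Riguzzi and Swift 2013) or by grounding and compilation (Fierens et al. 2015). Alviano et al. (2023) let the grounding depend on the probabilistic choices, under the stable semantics. We know of no earlier bound like Theorem 1 in terms of the size of a single well-founded model.

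Several of our tools are standard. The branching in Lemma 3 follows forward-chaining answer set solvers (Lefèvre and Nicolas 2009), and Lonc and Truszczyński (2003) study model size as a parameter for propositional programs. The cancellation in (2) is Möbius inversion in its chain form (Rota 1964). Limited independence by polynomials goes back to Joffe (1974). The function in Proposition 1 is a variant of the indirect storage access function of Breitbart et al. (1995).

The closest relative of Theorem 3 is the theorem of Blair et al. (1995) that locally stratified programs define exactly the hyperarithmetic sets. Ours can be seen as a resource-bounded and probabilistic counterpart. Unique solutions were tied to UP ∩ coUP by Kolaitis (1990) for implicit definitions, and by Baumeler and Wolf (2018) for cyclic circuits. In those settings the semantics itself asks for a unique solution. Here the same power arises from the well-founded semantics, with no cycle in the ground program.

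## 8 Conclusion and Future Works

For a fixed range-restricted LPAD, a known bound on the size of the worlds makes exact inference singly exponential in that bound, whether or not the program is sound. Small models do not make a single world easy to evaluate: at polynomial size, sound and acyclic programs both have exactly the power of sampling with a UP ∩ coUP oracle.

We have not characterized the distributions defined by unsound programs of polynomial size. Our notion of size also refers to the whole program, and a goal-directed version would be useful in practice. Finally, the algorithm has not been implemented. Its relation to BDD-based methods on typical programs remains to be studied.

## Appendix A Proof of the Inference Theorems (Sections 3 and 4)

**Proof of Lemma 1.** For a ground definite program $R$ and a set $Y$ of atoms, let $R|Y$ consist of the clauses whose body is contained in $Y$. Then $Y$ is the least model of $R$ iff it is the least model of $R|Y$. Indeed, $Y$ is closed under one program iff it is closed under the other, and in that case every derivation in $R$ uses only clauses of $R|Y$.

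Take the reduct of $w$ by $L$ and restrict it to $U$. Its clauses all come from active clauses. The same holds for the reduct by $U$ restricted to $L$, because $L\subseteq U$. Since $w$ extends $\kappa$, both restricted reducts are the same for $w$ as for $R_\tau$. ∎

**Proof of Lemma 2.** Write $\tau_w=(L_w,U_w,\kappa_w)$ and $\tau=(L,U,\kappa)$. If $\tau\preceq\tau_w$, then $\kappa\subseteq\kappa_w$, so $w\in\omega_\kappa$.

Conversely, let $\tau$ be a trace of $w$. By Lemma 1 it satisfies (1). So every clause active in $(L,U)$ is active in $(L_w,U_w)$. Both choices agree with $w$, hence $\kappa\subseteq\kappa_w$. If $U\ne U_w$, then $\tau\prec\tau_w$. Otherwise $L=\Gamma_w(U)=L_w$, and so $\tau=\tau_w$. ∎

**Proof of Lemma 3.** The procedure maintains sets of atoms $U'$ and $B$ and a composite choice $\kappa'$, all initially empty. Call a ground clause *pending* if

* its positive body is contained in $U'$;
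* none of its negated atoms is in $B$; and
* it is disjunctive and outside the domain of $\kappa'$, or it is non-disjunctive and its head is not in $U'$.

While there is a pending clause, the procedure picks one by a fixed deterministic rule. It then chooses one of these moves:

* *block* the clause, by adding one of its negated atoms to $B$;
* *apply* it, by choosing a head, adding that head to $U'$ unless it is $null$, and recording the choice in $\kappa'$ if the clause is disjunctive.

The number of alternatives is bounded by a constant $d$ that depends on $T$. A branch that needs more than $2s$ moves is rejected.

Say that a branch *follows* a trace $\tau=(L,U,\kappa)$ if at each move it blocks with the leftmost negated atom in $L$ when there is one, and otherwise applies the clause as $\kappa$ prescribes. Let $\tau$ have size at most $s$. Along such a branch we have $B\subseteq L$, $U'\subseteq U$ and $\kappa'\subseteq\kappa$, by induction: every applied clause is active, so its selected head is in $U$ or is $null$. In particular, exactly one branch follows $\tau$. Each move enlarges $B$, $U'$ or $\kappa'$, so this branch stops within $|L|+|U|+|\kappa|\le2s$ moves.

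When it stops, no active clause is pending, and no active clause has a negated atom in $B$. So $U'$ is closed under the reduct of $R_\tau$ by $L$, whose least model is $U$. It follows that $U'=U$, and then that $\kappa'=\kappa$.

At the end of any branch, the procedure collects the ground clauses with positive body in $U'$ and no negated atom in $U'$. It selects their heads by $\kappa'$, rejecting if this is not possible. It erases their negative literals and computes the least model $L'$. On the branch that follows $\tau$, this program is the reduct of $R_\tau$ by $U$, so $L'=L$.

The procedure outputs $(L',U',\kappa')$ if this is a trace of size at most $s$ and the branch follows it. Thus each such trace is output exactly once.

For the running time, store terms as a graph in which equal subterms are shared. A move adds a bounded number of nodes to those of $D$. There are at most $2s$ atoms in $U'$. By range restriction, only polynomially many ground clauses have their positive body in $U'$, and they can be found by matching. All moves and final checks concern only these clauses. ∎

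**Proof of Theorem 1.** By Lemma 2, all traces of all worlds have size at most $s$. By Lemma 3, there are finitely many of them. The trace $\tau_w$ is the greatest trace of $w$, so it is determined by the selections of $w$ on the finitely many clauses that traces mention. This gives the first assertion of item 1.

Fix a world $w$. In a chain $\tau_0\prec\dots\prec\tau_j$ the composite choices increase. So $w\in\omega_{\kappa_j}$ iff every member of the chain is a trace of $w$.

Among these chains, appending $\tau_w$ is a bijection from those that do not contain $\tau_w$ to those that contain $\tau_w$ and at least one other trace. It preserves $\tau_0$ and changes the parity of $j$. Only the one-element chain $(\tau_w)$ is left unpaired. Therefore
$$\varphi(\tau_w)=\sum_{j\ge0}\ \sum_{\tau_0\prec\dots\prec\tau_j}(-1)^j\,\varphi(\tau_0)\,\mathbf 1[w\in\omega_{\kappa_j}].$$
Taking expectations of this finite sum gives (2).

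For item 2, list the $2^{O(s)}$ traces. Let $c(\tau)$ be the sum of $(-1)^j\varphi(\tau_0)$ over the chains that end in $\tau$. Then
$$c(\tau)=\varphi(\tau)-\sum_{\tau'\prec\tau}c(\tau'),\qquad P(Q=v)=\sum_{\tau=(L,U,\kappa)}c(\tau)P(\kappa).$$
Compute the $c(\tau)$ in order of increasing $|U|$. A chain has at most $s+1$ members, so these integers have $O(s^2)$ bits. The time bound follows.

For item 3, a machine guesses $j\le s$ and runs the procedure of Lemma 3 $j+1$ times. It checks that the outputs form a chain with $\varphi(\tau_0)=1$. If so, it splits into $m^sP(\kappa_j)$ branches, which accept if $j$ is even and reject if $j$ is odd. This number is an integer because $|\kappa_j|\le s$. On any failure it splits into one accepting and one rejecting branch. By (2), its gap is $m^sP(Q=v)$.

Comparison with a rational threshold is then a sign test for a GapP function, since GapP contains the integer-valued FP functions and is closed under products and differences. ∎

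**Proof of Corollary 1.** By soundness and (1), each world has only one partial stable model, and this model is finite. So each world has exactly one trace, and the non-empty sets $\omega_\kappa$ of the traces partition the worlds. These sets are open in the compact product space of worlds. Hence there are finitely many traces, and $s$ is their maximum size.

For $s'=0,1,2,\dots$, list the traces of size at most $s'$, and stop when their probabilities sum to 1. Each trace has positive probability, so this happens exactly at $s'=s$. Return the sum over the traces in which $Q$ is true. ∎

## Appendix B Proof of the Lower Bounds (Sections 4.1 and 4.2)

In both proofs $D$ contains the facts $next(e_{i-1},e_i)$ for $1\le i\le\ell$, and $last(e_\ell)$, where the $e_i$ are constants.

**Proof of Proposition 1.** Let $T$ be
$$\begin{array}{ll}
bit_0(X,J):\frac12\vee bit_1(X,J):\frac12\leftarrow row(X),next(I,J).\\
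pick(J):\frac12\leftarrow next(I,J).\\
word(X,e_0,\varepsilon)\leftarrow row(X).\\
word(X,J,bW)\leftarrow word(X,I,W),next(I,J),bit_b(X,J).\\
hop_0(start).\\
hop_{k+1}(W)\leftarrow hop_k(X),word(X,J,W),last(J). &(k=0,1)\\
row(X)\leftarrow hop_k(X). &(k=0,1,2)\\
q\leftarrow hop_2(X),pick(J),bit_1(X,J).
\end{array}$$
The choices form a table with $\ell$ bits in each row. The row $start$ spells a word $u\in\{0,1\}^\ell$, and row $u$ spells a word $u'$. The atom $q$ is true iff row $u'$ has a 1 in a picked column. A world uses at most three rows, so its size is $O(\ell)$.

Fix a variable order. Among the variables of the rows indexed by $\{0,1\}^\ell$, consider the first $2^\ell-1$. Some row $u$ contains none of them. Some column $j$ contains a set $Y$ of at least $(2^\ell-1)/\ell$ of them.

Make the row $start$ spell $u$ and pick only column $j$. Fix arbitrarily all other variables outside $Y$ and row $u$. Fixing variables does not enlarge a BDD.

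The variables of $Y$ precede those of row $u$. Two different assignments to $Y$ differ in some row $u'\ne u$, and they give different values to $q$ when row $u$ spells $u'$. So they lead to different nodes, and there are at least $2^{|Y|}$ nodes. ∎

The following observation is used here and in Appendix C.

**Lemma 4.** Let $M=\Gamma_w^2(\emptyset)$. If $M$ and $\Gamma_w(\emptyset)$ agree on the atoms that occur negated in $w$, then $L_w=U_w=M$.

*Proof.* The two sets give the same reduct, so $\Gamma_w(M)=M$. Since $\Gamma_w^2$ is monotone, $M\subseteq L_w$. Hence $U_w=\Gamma_w(L_w)\subseteq\Gamma_w(M)=M$. ∎

**Proof of Theorem 2.** Take a 3-CNF with variables $1,\dots,\ell$ and clauses $c_1,\dots,c_k$. Add to $D$ the facts $nextc(c_{j-1},c_j)$ for $1\le j\le k$, and $lastc(c_k)$. Add $occ_b(c_j,e_i)$ whenever giving variable $i$ the value $b$ satisfies $c_j$. Let $T$ be
$$\begin{array}{l}
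node(\varepsilon,e_0).\\
node(bW,J)\leftarrow node(W,I),next(I,J),\neg ok(\bar bW).\\
val(W,W,I)\leftarrow node(W,I),last(I).\\
val(W,X,I)\leftarrow val(W,bX,J),next(I,J).\\
sat(W,c_0)\leftarrow node(W,I),last(I).\\
sat(W,K')\leftarrow sat(W,K),nextc(K,K'),occ_b(K',I),val(W,bX,I).\\
ok(W)\leftarrow sat(W,K),lastc(K).\\
ok(W)\leftarrow ok(bW).\\
one(I)\leftarrow val(W,1X,I).
\end{array}$$
A word $b_\ell\dots b_1$ is read as the assignment that gives variable $i$ the value $b_i$.

Suppose the formula has exactly one solution $a$. Then $\Gamma(\emptyset)$ contains a $node$ atom for every binary word of length at most $\ell$. It contains $ok(u)$ exactly for the suffixes $u$ of $a$.

In $\Gamma^2(\emptyset)$, a proper suffix of $a$ generates only the child that is again a suffix of $a$. So the nodes are exactly the suffixes of $a$, and the same $ok$ atoms are derived. By Lemma 4, $T_D$ is sound and has this model. Its size is $O(\ell+k)$, and $one(e_i)$ is true iff $a$ gives variable $i$ the value 1.

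Now take a formula with at most one solution. Run the supposed algorithm on each query $one(e_i)$, with this size bound. Repeat it to reduce the error, and cut it off at its time limit. Then check the resulting assignment. This decides satisfiability with bounded error.

A polynomial-time algorithm for this promise problem gives NP = RP (Valiant and Vazirani 1986). This proves item 1.

For item 2, fix $\delta>0$. The sparsification lemma (Impagliazzo et al. 2001) rewrites a 3-CNF, in time $2^{\delta\ell}\ell^{O(1)}$, as an equivalent disjunction of at most $2^{\delta\ell}$ 3-CNFs on the same variables, each with $O_\delta(\ell)$ clauses. Each of these still has at most one solution, and is decided in time $2^{o(\ell)}$.

So 3-SAT with at most one solution is solvable in randomized time $O(2^{2\delta\ell})$ for every $\delta>0$. Calabro et al. (2008) prove that the same then holds for unrestricted 3-SAT. ∎

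## Appendix C Proof of the Expressiveness Theorem (Section 5)

We use the following description of $\mathrm{FP}^{\mathrm{UP}\cap\mathrm{coUP}}$. A function $F$ is in this class iff there are a polynomial $p$ and a polynomial-time verifier such that each input $z$ has exactly one accepted witness $a_z\in\{0,1\}^{p(|z|)}$, and $F(z)$ is computable in polynomial time from $z$ and $a_z$.

In one direction, let $a_z$ list the oracle answers with their unique witnesses, padded in a fixed way. In the other, the language of pairs $(z,i)$ such that bit $i$ of $a_z$ is 1 belongs to UP ∩ coUP.

**Proof of Theorem 3.** Acyclic programs are sound, so (b) implies (a).

*From (a) to (c).* Let $s=s(|x|)\geq 1$ be a polynomial bound on the size. Let $m\ge2$ be a common denominator of the annotations, and write it as a product of primes $p_1\cdots p_k$, with repetitions.

We give each ground clause a binary *name*. It records the clause of $T$ and the shared graph of the substituted terms, with nodes numbered in order of first visit in a left-to-right depth-first traversal. Distinct ground clauses have distinct names, and names are computable in polynomial time from shared graphs.

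By the proof of Lemma 3, the clauses mentioned in traces have graphs with $O(s+|x|)$ nodes. So their names are shorter than some polynomial $\lambda=\lambda(|x|)$. Pad all names shorter than $\lambda$ injectively to length $\lambda$.

For each $i$, identify $\mathbb F_{p_i}^\lambda$ with the field of order $p_i^\lambda$. For a fixed prime, this field can be constructed deterministically in time polynomial in $\lambda$ (Shoup 1990). A padded name is an element of each of these fields.

Identify $\{1,\dots,m\}$ with $\prod_i\mathbb F_{p_i}$. A uniform seed $r\in\{1,\dots,m\}^{s\lambda}$ then gives independent uniform polynomials $f_i$ of degree less than $s$, one over each field.

Define a world $w_r$ as follows. For a clause with padded name $u$, the first coordinates of $f_1(u),\dots,f_k(u)$ form a digit in $\{1,\dots,m\}$. Split this set into intervals of lengths $m\alpha_1,\dots,m\alpha_h$, and select the head whose interval contains the digit. Clauses with longer names select their first head.

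By interpolation, any $s$ distinct padded names receive independent uniform digits. Hence for every trace $(L,U,\kappa)$,
$$\Pr_r[w_r\in\omega_\kappa]=P(\kappa).$$
By Corollary 1, each $w_r$ has exactly one trace. The equation shows that this trace has the same distribution as that of a random world.

Take the padded code of this trace as the witness for $(x,r)$. The verifier runs the procedure of Lemma 3 along the code and checks that the resulting $\kappa$ agrees with $w_r$. Exactly one witness is accepted. Let $F(x,r)$ be the first argument of the $out$ atom of the trace. A word is no longer than its shared graph, so it can be written out in polynomial time. On malformed inputs, accept only the all-zero witness and return the empty word. This proves (c).

*From (c) to (b): the machines.* We use two-stack machines, which simulate Turing machines with polynomial overhead. A deterministic transition inspects the state and the top symbol, or emptiness, of each stack. It replaces the top symbols by fixed words and changes the state.

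We write a transition as $(i,\bar u)\to(i',\bar u')$, where $\bar u$ and $\bar u'$ are pairs of word patterns. Every variable of $\bar u'$ occurs in $\bar u$. A *random* state $i$ moves uniformly to one of $m$ states $i_1,\dots,i_m$.

Let $\Sigma$ be the set of all stack symbols of the two machines below. These and $\varepsilon$ are the only function symbols of our program. So every ground term is a word over $\Sigma$.

The deterministic machine $V$ starts with words $z$ and $a$ on its stacks. It first reads both to the end, and rejects unless $z$ encodes a pair $(x,r)$ and $a\in\{0,1\}^{p(|z|)}$. It then runs the verifier. On acceptance it leaves $F(x,r)$ on its first stack and idles forever in the state $acc$. Thus:

* for every $z\in\Sigma^*$, at most one $a\in\Sigma^*$ is accepted, namely $a_z$;
* acceptance takes at least $|a|$ steps.

The machine $G$ starts with $x$ and draws $r$. It halts with $z=(x,r)$ and $1^{p(|z|)}$ on its stacks. By inserting idle steps we make its running time, which is still polynomial, at least the time that $V$ needs to accept $(z,a_z)$.

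*The program.* Clause G2 is included for each deterministic transition of $G$, clause G3 for each random state, and clause V2 for each transition of $V$.
$$\begin{array}{ll}
\text{G1}& g_{init}(\varepsilon,X,\varepsilon)\leftarrow in(X).\\
\text{G2}& g_{i'}(1K,\bar u')\leftarrow g_i(K,\bar u).\\
\text{G3}& g_{i_1}(1K,S,S'):\frac1m\vee\dots\vee g_{i_m}(1K,S,S'):\frac1m\leftarrow g_i(K,S,S').\\[3pt]
\text{S1}& node(Z,N,\varepsilon,E)\leftarrow g_{halt}(N,Z,E).\\
\text{S2}& node(Z,N,bW,E)\leftarrow node(Z,N,W,1E),\neg ok(Z,N,\bar bW,E).\\
\text{S3}& ok(Z,N,W,1E)\leftarrow ok(Z,N,bW,E).\\[3pt]
\text{V1}& v_{init}(Z,N,W,\varepsilon,N,Z,W)\leftarrow node(Z,N,W,\varepsilon).\\
\text{V2}& v_{i'}(Z,N,W,1K,J,\bar u')\leftarrow v_i(Z,N,W,K,1J,\bar u).\\
\text{V3}& ok(Z,N,W,\varepsilon)\leftarrow v_{acc}(Z,N,W,N,\varepsilon,Y,S).\\
\text{V4}& out(Y,N)\leftarrow v_{acc}(Z,N,W,N,\varepsilon,Y,S).
\end{array}$$
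All clauses are range-restricted. The argument $K$ counts elapsed steps, $J$ remaining steps, and $E$ the remaining depth of the tree.

*Its models.* Fix a world. The true $g$ atoms describe one run of $G$. Different steps use different ground clauses, so $r$ is uniform. The run ends in $g_{halt}(N,z,1^{p(|z|)})$, where $N=1^t$ and $t$ is its length.

As in the proof of Theorem 2, $\Gamma(\emptyset)$ contains the full tree of depth $p(|z|)$. Its $ok$ atoms are the atoms $ok(z,N,u,1^{p(|z|)-|u|})$ with $u$ a suffix of $a_z$.

Besides the input and the run of $G$, the set $\Gamma^2(\emptyset)$ therefore contains the nodes for these suffixes, one run of $V$, the same $ok$ atoms, and $out(F(x,r),N)$. By Lemma 4 it is the well-founded model. Its size is $O(t)$, so the program has polynomial size and defines $(\mu_x)$.

*Acyclicity.* Consider paths in the ground program that lead from a head to a body atom at each step. It suffices to bound, for each ground atom, the lengths of the paths that start there. The maximum length is then the required number. In what follows, $z,N,a,u,E,K$ are arbitrary words over $\Sigma$.

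(i) A path from $g_i(K,\dots)$ has length at most $|K|+1$.

(ii) Call an atom $v_{acc}(z,N,a,N,\varepsilon,\dots)$ *final*. A path from it makes at most $|N|$ consecutive V2 steps. It can leave the $v$ atoms only through V1, to $node(z,N,a,\varepsilon)$. If it does, then this part of the path, read backwards, is an accepting run of $V$ on $(z,a)$ with $|N|$ steps. In that case $a=a_z$ and $|a|\le|N|$.

(iii) A path from $ok(z,N,u,E)$ makes at most $|E|$ consecutive S3 steps. It can then only enter a final atom whose word $a$ has $u$ as a suffix. If $u$ is not a suffix of an accepted witness for $z$, then by (ii) the path never leaves the $v$ atoms. Its length is then at most $|E|+|N|+1$.

(iv) A path from $node(z,N,a_z,\varepsilon)$ first visits atoms $node(z,N,u,E)$ with $u$ a suffix of $a_z$ and $|u|+|E|=|a_z|$. It can leave them in two ways. It can go to $g_{halt}(N,\dots)$, and then (i) applies. Or it can go to $ok(z,N,\bar bu,E)$, where $bu$ is a suffix of $a_z$. Then $\bar bu$ is not a suffix of $a_z$, and (iii) applies. So the path has length $O(|a_z|+|N|+1)$.

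By (ii) and (iv), paths from a final atom have length $O(|N|+1)$, whatever its other arguments are. This gives the following bounds for all remaining atoms, each from those before it.

| Starting atom | Bound on path length |
|---|---|
| $out(y,N)$ | $O(\lvert N\rvert+1)$ |
| $ok(z,N,u,E)$ | $O(\lvert E\rvert+\lvert N\rvert+1)$ |
| $node(z,N,u,E)$ | $O(\lvert u\rvert+\lvert E\rvert+\lvert N\rvert+1)$ |
| $v_i(z,N,a,K,\dots)$ | $O(\lvert K\rvert+\lvert a\rvert+\lvert N\rvert+1)$ |

No path leaves an $in$ atom. So the program is acyclic, which proves (b).

*The stratified case.* If $T$ is stratified, compute the model of $w_r$ bottom-up, one stratum at a time. Every derived atom is true, so at most $s$ atoms are derived, each in polynomial time. Hence $F\in\mathrm{FP}$.

Conversely, if $F\in\mathrm{FP}$, let $G$ itself compute $F(x,r)$. Then G1–G3 and the clause $out(Y,N)\leftarrow g_{halt}(N,Y,S)$ form a negation-free LPAD of polynomial size that defines $(\mu_x)$.

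Finally, a program without disjunctive clauses needs no seed, and a sampler with $\rho=0$ needs no clause G3. ∎

**Proof of Corollary 2.** The proof that (a) implies (c) computes the entire model of $w_r$ in $\mathrm{FP}^{\mathrm{UP}\cap\mathrm{coUP}}$. If P = UP ∩ coUP, this takes polynomial time. If UP ∩ coUP ⊆ BPP, it takes randomized polynomial time with exponentially small error. Then $O(\delta^{-2})$ independent seeds give an estimate of $P(Q)$.

Conversely, apply the construction above, with $\rho=0$, to the characteristic function of a language in UP ∩ coUP. The resulting program is acyclic, has polynomial size and has no disjunctive clause. The word $N$ is computed from $x$ by running $G$. The ground query $out(1\varepsilon,N)$ has probability 1 if $x$ is in the language, and 0 otherwise. Answering it, or estimating its probability within $1/3$, decides the language. ∎

## Appendix D Proof of the Non-Termination Theorem (Section 6)

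**Proof of Theorem 4.** Fix a deterministic two-stack machine such that the set of inputs on which it never reaches its halting state is not recursively enumerable. The halting state has no transitions. For an input word $x$, consider the program
$$\begin{array}{ll}
c_{init}(x,\varepsilon)\leftarrow\neg goal.\\
c_{i'}(\bar u')\leftarrow c_i(\bar u). &\text{(one clause for each transition)}\\
h\leftarrow c_{halt}(S,S').\\
goal\leftarrow\neg h.
\end{array}$$
It is range-restricted and has one literal in each body. Let $C$ be the set of atoms that represent the configurations reached from $x$.

Suppose the machine halts. Then $C$ is finite, $\Gamma(\emptyset)=C\cup\{h,goal\}$ and $\Gamma^2(\emptyset)=\emptyset$. So the well-founded model has finitely many non-false atoms, and $goal$ is undefined.

Suppose it does not halt. Put $C$ in stratum 2, $goal$ in stratum 1, and all other atoms in stratum 0. The set $C$ is closed under transitions and contains no halting configuration, so this is a local stratification. Nothing in stratum 0 is derivable. Hence $goal$ is true, and it is the only true atom.

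An algorithm with properties 1 and 2 would therefore return "true" for $goal$ exactly when the machine does not halt on $x$. The set of such $x$ would be recursively enumerable, which is a contradiction. ∎
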